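# Sharp Bounds on the Number of Decision Boundaries in the Accuracy–Sensitivity Tradeoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** Al Makdah, Katewa and Pasqualetti showed that accuracy competes with sensitivity to manipulation of the data. They obtained one tradeoff curve for each number of decision boundaries, and left open how the curve depends on this number. In this paper we determine when further boundaries stop improving the curve. For two classes built from $K$ Gaussian components, $4K-2$ boundaries always suffice, and this is sharp for every $K$. For $M$ Gaussian classes, maximum accuracy needs at most $2M-2$ boundaries, yet the optimal tradeoff can need $\Omega(M\alpha(M))$, where $\alpha$ is the inverse Ackermann function. This order is exact when only the means are manipulated, with class-dependent gains. For two equally likely classes with arbitrary distributions, we prove that the benefit of further boundaries grows at most linearly, and that linear growth can last arbitrarily long.

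## I. Introduction

An adversary who manipulates the observations of a classifier changes the parameters of their distributions. The authors of [1] measure the resulting damage by the gradient of the accuracy with respect to these parameters, which they call sensitivity. They prove that, under mild conditions, the most accurate classifier can be made less sensitive by moving its boundaries. They also compute tradeoff curves numerically for Gaussian data with one and two boundaries. They close with two open problems: to characterize how the tradeoff depends on the complexity of the classifier, that is, its number of boundaries, and to treat $M$ classes.

In this paper we address both problems by asking how many boundaries are needed to reach the best curve over all classifiers. The answer can be much larger than the complexity of the Maximum Likelihood (ML) classifier. The ratio between the two is unbounded even when every class is a single scalar Gaussian.

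**Related work:** Most results on robustness and complexity concern adversaries that move each observation within a ball. In that model, Nakkiran [2] constructs tasks where robust classifiers must be more complex than accurate ones, and Dobriban et al. [3] derive optimal classifiers for two and three Gaussian classes. The closest result is due to Frank [4]: for two scalar classes, under mild conditions, the number of components of the optimal classifier does not increase with the radius of the ball. The sensitivity of [1] turns out to have the opposite effect. Penn and Patty [5] bound the number of cuts of optimal rules in a different, strategic model. We know of no earlier bounds on the number of boundaries required by the tradeoff of [1].

We borrow several tools. Lemma II.1 is a form of the generalized Neyman–Pearson lemma [6]. Lemma II.2 adapts the heat-flow argument of Kalai, Moitra and Valiant [7]. Our $M$-ary upper bounds use Davenport–Schinzel sequences [9], [10]. Lemma IV.1 adapts the segment construction of Wiernik and Sharir [11], in Shor's simplified form [12, Ch. 7], with curvature replacing the right endpoints. Section VI uses Alon's necklace theorem [13].

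**Contribution:** The paper makes three contributions. First, we find the exact worst-case complexity of binary Gaussian mixture problems. For the two Gaussians studied in [1], it equals six. Second, we prove a superlinear lower bound for $M$ Gaussian classes. The main difficulty is that the Lagrange multipliers are dictated by the data, so a complicated classifier must be made exactly optimal for some problem. Third, we give a distribution-free relation between the curves of different complexities, with an example that matches it up to constants. The Gaussian results are as follows.

| Problem | Manipulated | ML classifier | Optimal tradeoff, worst case |
|---|---|---|---|
| 2 classes, $K$ components | means and deviations | $\le 2K-2$ | $4K-2$ |
| $M$ classes | means and deviations | $\le 2M-2$ | $\Omega(M\alpha(M))$, at most $M2^{O(\alpha(M)^2)}$ |
| $M$ classes | means, with gains | $\le 2M-2$ | $\Theta(M\alpha(M))$ |

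## II. Problem setup and preliminary results

A scalar observation $x$ belongs to class $i\in\{0,\dots,M-1\}$ with prior $p_i>0$, where $M\ge2$. Its density is then $f_i(x;\theta)$, which we assume to be differentiable in $\theta\in\mathbb R^m$ as an element of $L^1$. A classifier is a measurable partition $\mathcal R_0,\dots,\mathcal R_{M-1}$ of the line, up to null sets. It has at most $n$ boundaries if its decision is constant on each of $n+1$ intervals covering the line.

**Definition 1 *(Accuracy and sensitivity [1])*.**
$$
\mathcal A=\sum_i p_i\int_{\mathcal R_i}f_i(x;\theta)\,dx,\qquad \mathcal S=\Big\|\frac{\partial\mathcal A}{\partial\theta}\Big\|_\infty .
$$

**Definition 2 *(Complexity of the tradeoff)*.** For $s\ge0$, let $\mathcal A_n(s)$ be the largest accuracy of a classifier with $\mathcal S\le s$ and at most $n$ boundaries. Let $\mathcal A_\infty(s)$ be the supremum over all classifiers with $\mathcal S\le s$. The complexity is
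$$
n^*(s)=\inf\{n:\mathcal A_n(s)=\mathcal A_\infty(s)\}.
$$

Constant classifiers have $\mathcal S=0$, and boundaries range over the compact set $[-\infty,\infty]$. Hence $\mathcal A_n(s)$ is attained, and $\mathcal A_n(s)\to\mathcal A_n(0)$ as $s\to0$. A lower bound on $n^*(0)$ therefore holds for all sufficiently small $s$, and for any norm in Definition 1.

Let $\mathcal N(x;\mu,\sigma)$ be the normal density with standard deviation $\sigma$, and let $\varphi=\mathcal N(\cdot\,;0,1)$. In a *Gaussian problem*, each $f_i$ is a finite mixture of normal densities with fixed positive weights. There are $K$ components in total, with distinct pairs $(\mu_j,\sigma_j)$. We consider two parametrizations.

- **P1:** The $\sigma_j$ are fixed, and $\mu_j=w_j\theta_j$ for given gains $w_j>0$.
- **P2:** The vector $\theta$ lists all $\mu_j$ and $\sigma_j$, as in the main example of [1].

For $\lambda\in\mathbb R^m$, define the *scores* and the dual function
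$$
g_i=p_i\big(f_i+\lambda^{\mathsf T}\partial_\theta f_i\big),\qquad D(\lambda)=\int\max_i g_i\,dx .
$$
The functions $x^k\mathcal N(x;\mu_j,\sigma_j)$ are linearly independent, since they decay at different rates as $x\to+\infty$. Thus the scores of a Gaussian problem are distinct analytic functions, and ties have measure zero. Let $\mathfrak C_\lambda$ select the largest score, and let $v(\lambda)$ be the value of $\partial\mathcal A/\partial\theta$ for this classifier.

**Lemma II.1 *(Optimal classifier)*.** In a Gaussian problem, $D(\lambda)+s\|\lambda\|_1$ has a minimizer, and every minimizer satisfies
$$
\|v(\lambda)\|_\infty\le s,\qquad \lambda^{\mathsf T}v(\lambda)=-s\|\lambda\|_1. \tag{1}
$$
Whenever (1) holds, $\mathfrak C_\lambda$ is the unique optimal classifier at level $s$, and $\mathcal A_\infty(s)=D(\lambda)+s\|\lambda\|_1$. In particular, $n^*(s)$ is the number of boundaries of $\mathfrak C_\lambda$.

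*Proof.* We have $D(\lambda)\ge\int\max_i p_i\lambda^{\mathsf T}\partial_\theta f_i$. The functions in this maximum have zero integral, and they are not all equal if $\lambda\ne0$. So the right side is positive for $\lambda\neq0$. It is also continuous and homogeneous, so the convex function $D$ is coercive. Dominated convergence gives $\nabla D=v$, and (1) is the subgradient condition for a minimum.

Any classifier with $\mathcal S\le s$ satisfies
$$
\mathcal A=\sum_i\int_{\mathcal R_i}g_i-\lambda^{\mathsf T}\frac{\partial\mathcal A}{\partial\theta}\le D(\lambda)+s\|\lambda\|_1 .
$$
The inequality is strict unless the classifier is $\mathfrak C_\lambda$, which is feasible and attains equality under (1). ∎

**Remark 1 *(Designing a problem from its scores)*.** Call $q(x)\mathcal N(x;\mu,\sigma)$ a *term* if $q$ is a polynomial of degree at most two and the product has positive integral. Its *imbalance* on a set $\mathcal R$ is
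$$
\int \mathbf 1_{\mathcal R}(\mu+\sigma z)\,e(z)\,dz,\qquad e(z)=\begin{bmatrix}z\\ z^2-1\end{bmatrix}\varphi(z).
$$
This is $\sigma$ times the gradient of $\int_{\mathcal R}\mathcal N$ in $(\mu,\sigma)$. Complementary sets have opposite imbalances.

Assign to each class a nonempty sum of terms, with all Gaussian factors distinct. Up to a common positive factor, these sums are the scores of a P2 problem whose component weights are proportional to the integrals of the terms. If every term has zero imbalance on the region of its class, then (1) holds with $s=0$. □

**Lemma II.2 *(Sign changes)*.** Let $q_1,\dots,q_K$ be polynomials of degree at most $r$. For $r=0,1,2$, the function $\sum_j q_j\mathcal N(\cdot\,;\mu_j,\sigma_j)$ has at most $2K-2$, $2K-1$ and $4K-2$ sign changes, respectively.

*Proof.* A bound on sign changes passes to pointwise limits, so we may perturb the parameters. We use induction on $K$. For $K=1$ the bound equals $r$ and is clear.

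For $K\ge2$, assume $\sigma_K<\sigma_j$ for all $j<K$, and put $\chi=\mathcal N(\cdot\,;0,\sigma_K)$. Each summand is a combination of derivatives of order at most $r$ of a normal density. So the first $K-1$ summands add up to $\tilde g*\chi$, where $\tilde g$ is a sum of the same type with $K-1$ summands. We may assume $\tilde g\not\equiv0$, and then $\tilde g(\mu_K)\ne0$.

Replace derivatives by finite differences of a uniform density of width $\varepsilon$. This writes the last summand as the limit of $\psi_\varepsilon*\chi$, where $\psi_\varepsilon$ is a step function with $r+1$ steps on $[\mu_K,\mu_K+(r+1)\varepsilon]$. Overwrite $\tilde g$ by $\psi_\varepsilon$ on this interval. For small $\varepsilon$, the number of added sign changes is even and at most $r+2$, hence at most $2$, $2$ and $4$, respectively. Convolution with a normal density does not increase the number of sign changes [8]. Letting $\varepsilon\to0$ concludes the proof. ∎

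Our lower bounds use one explicit term. Fix $0<z_1<1<z_2$ with $z_1\varphi(z_1)=z_2\varphi(z_2)=\kappa$, and for $\nu\in\mathbb R^2$ let
$$
h_\nu(z)=\frac{(z^2+z_1z_2)\varphi(z)}{\kappa(z_1+z_2)}+\nu^{\mathsf T}e(z),\qquad B(\nu,c)=\int_{\{h_\nu>c\}}e(z)\,dz .
$$
Let $\ell(\nu)$ be the length of $\{h_\nu>1\}$.

**Lemma II.3 *(A balanced term)*.** We have $\{h_0>1\}=\{z_1<|z|<z_2\}$ and $B(0,1)=0$. The maps $B$ and $\ell$ are $C^1$ near $(0,1)$ and $0$, respectively, and $\partial_\nu B(0,1)$ is invertible.

*Proof.* Substitution gives $h_0(\pm z_1)=h_0(\pm z_2)=1$. As $\log h_0$ is strictly concave in $z^2$, these are the only solutions, they are simple, and the set is as stated. The first entry of $B(0,1)$ vanishes by symmetry. The second is $2z_1\varphi(z_1)-2z_2\varphi(z_2)=0$. The four crossings move smoothly with $(\nu,c)$, and
$$
\partial_\nu B(0,1)=\sum_{y\in\{\pm z_1,\pm z_2\}}\frac{e(y)e(y)^{\mathsf T}}{|h_0'(y)|}.
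$$
This matrix is positive definite because $e(z_2)$ and $e(-z_2)$ are independent. ∎

**Remark 2 *(Persistence of zeros)*.** Call a continuous map from a compact box in $\mathbb R^d$ to $\mathbb R^d$ *essential* if it has no zero on the boundary and has nonzero Brouwer degree. An essential map has a zero. Cartesian products and sufficiently small uniform perturbations of essential maps are essential. A $C^1$ map is essential on every small box centered at a zero with invertible Jacobian.

Below, we obtain uniform convergence of imbalances by checking convergence along every convergent sequence of parameters in the box. By dominated convergence, it suffices that the indicators of the regions converge almost everywhere. □

## III. The exact complexity of binary Gaussian classification

In this section $M=2$ and the parametrization is P2. We start with equal variances.

**Lemma III.1 *(Equal variances)*.** Let $K=2$, $p_0=p_1$ and $\sigma_0=\sigma_1$. Every nonconstant classifier with $\mathcal S=0$ has at least five boundaries, and $n^*(0)=5$.

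*Proof.* The ratio $f_1/f_0$ is an exponential. By Rolle's theorem, a nonzero function $q_0f_0+q_1f_1$, with polynomials $q_0,q_1$, has at most $\deg q_0+\deg q_1+1$ real zeros. Hence the span of $f_0,xf_0,f_1,xf_1$ interpolates arbitrary values at any four points.

Let a classifier with $\mathcal S=0$ switch decision at $y_1<\dots<y_n$. An antiderivative of $e$ is $-[\varphi\;\; z\varphi]^{\mathsf T}$, so $\sum_l(-1)^l\psi(y_l)=0$ for every $\psi$ in this span. This is impossible for $1\le n\le4$.

At a minimizer of $D$, the function $g_1-g_0$ is nonzero and has zero integral, so it changes sign. It then changes sign at least five times, and it has at most five zeros. ∎

**Theorem III.2 *(Complexity of binary problems)*.** Every binary Gaussian problem with $K$ components has $n^*(s)\le4K-2$ for all $s\geq 0$. For every $K\ge2$, some such problem has $n^*(0)=4K-2$.

*Proof.* The upper bound follows from Lemmas II.1 and II.2. We prove the lower bound by induction on $K$. Write $g^\lambda=g_1-g_0$.

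For $K=2$, take equal priors and distinct means, and let $\sigma_0\downarrow\sigma_1$. The convex functions $D$ converge locally uniformly to the coercive dual function of the problem in Lemma III.1. Along a subsequence, their minimizers converge to a minimizer for that problem. In the limit, $g^\lambda=q_1f_1-q_0f_0$ has five sign changes, so $\deg q_0=2$. Hence, for some $\sigma_0>\sigma_1$, the optimal $g^\lambda$ has at least five sign changes and $\deg q_0=2$. Now $q_0f_0$ dominates at both $\pm\infty$, so the number of sign changes is even. It is therefore six.

Suppose that $v(\lambda^*)=0$ and that $g=g^{\lambda^*}$ changes sign at $y_1,\dots,y_{4K-2}$. We first show that the Jacobian of $v$ at $\lambda^*$ is invertible. Each zero $y_l$ is simple. Otherwise, adding a small multiple of $(x-y_l)f_0$ of suitable sign would create two more sign changes, contradicting Lemma II.2. So these zeros move smoothly with $\lambda$, and Lemma II.2 excludes new sign changes. With $b=\partial_\lambda g^\lambda$, we have $v(\lambda)=\int_{\{g^\lambda>0\}}b$. Thus $v$ is $C^1$ near $\lambda^*$, and
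$$
\partial_\lambda v(\lambda^*)=\sum_l\frac{b(y_l)b(y_l)^{\mathsf T}}{|g'(y_l)|}.
$$

Let $\xi$ lie in the kernel. Then $\psi=\xi^{\mathsf T}b$ vanishes at every $y_l$, so $\psi/g$ is analytic there. If $\psi/g$ is nonconstant, then at some point where $g\ne0$ it crosses a value $c$ that it takes at none of the $y_l$. The function $\psi-cg$ then has at least $4K-1$ sign changes, again contradicting Lemma II.2. So $\psi=cg$ for a constant $c$. Each Gaussian summand of $\psi$ has zero integral, while those of $g$ do not. Hence $c=0$ and $\xi=0$.

Now choose $x_0$ with $g(x_0)=-a<0$, and add the term $a\,h_\nu((x-x_0)/\tau)$ to $g_1$. Let $\mathcal R$ be the new region of class 1. Let $\Phi_\tau(\lambda,\nu)$ list $\int_{\mathcal R}b$ and the imbalance of the new term on $\mathcal R$. As $\tau\to0$, the indicator of $\mathcal R$ converges almost everywhere to that of $\{g^\lambda>0\}$. In the coordinate $z=(x-x_0)/\tau$, it converges almost everywhere to that of $\{h_\nu>-g^\lambda(x_0)/a\}$. Thus, uniformly near $(\lambda^*,0)$,
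$$
\Phi_\tau(\lambda,\nu)\to\big(v(\lambda),\;B(\nu,-g^\lambda(x_0)/a)\big).
$$
The limit vanishes at $(\lambda^*,0)$, where its Jacobian is block triangular and invertible. By Remark 2, $\Phi_\tau$ has zeros that tend to $(\lambda^*,0)$.

At such a zero, for small $\tau$, the difference of the scores keeps its $4K-2$ old sign changes and has the pattern $-,+,-,+,-$ near $x_0$. Remark 1 gives a problem with $K+1$ components and $n^*(0)=4K+2$. ∎

Thus, for two Gaussian classes, the curve with six boundaries cannot be improved by any classifier, whereas the curve with five sometimes can.

## IV. A superlinear lower bound for M-ary classification

In this section each class is a single Gaussian. Define $\mathrm{Ack}_0(m)=m+1$, $\mathrm{Ack}_k(0)=\mathrm{Ack}_{k-1}(1)$ and $\mathrm{Ack}_k(m)=\mathrm{Ack}_{k-1}(\mathrm{Ack}_k(m-1))$. Let $\alpha(n)=\min\{k:\mathrm{Ack}_k(k)\ge n\}$.

A term can be negative on one side of a root of its polynomial. On a logarithmic scale, it then acts as a truncated parabola. We first arrange truncated parabolas so that their envelope is complicated, and then turn the envelope into an optimal classifier. We use the following notions.

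- A *ray* is the graph of a polynomial $u$ of degree at most two over $[l,\infty)$. Its *tip* is $(l,u(l))$.
- A *fan* is a set of rays with a common tip and slopes $s_1<\dots<s_m$ there. It is *$\rho$-spread* if the gaps $d_j=s_{j+1}-s_j$ satisfy $d_{j+1}>\rho d_j$.
- A *configuration* is a finite set of fans in which each tip lies strictly below all rays of the other fans that are defined at its abscissa.
- A *vertex* is a transversal crossing of two rays that is not at the abscissa of a tip and lies strictly below all other rays defined there.

These notions are preserved by translations, by positive scalings of the axes, and by adding a common quadratic to all rays. So any configuration can be *normalized*: all tips and vertices have abscissa in $(0,1)$, and every polynomial satisfies $u(x)\ge x^2$ on $\mathbb R$. Vertices persist under small perturbations of the rays.

**Lemma IV.1 *(Envelopes of rays)*.** There are configurations of $n$ one-ray fans with $\Omega(n\alpha(n))$ vertices.

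*Proof.* Put $F_1(m)=1$. For $k\ge2$, put $F_k(0)=2$ and $F_k(m)=tF_{k-1}(t)$, where $t=F_k(m-1)$. We prove the following claim by induction on $k$, and then on $m$.

> For all $k,m\ge1$ and $\rho>0$, there is a configuration of $F_k(m)$ fans, each $\rho$-spread with $m$ rays, that has at least $(k-1)/2$ times as many vertices as rays.

For $k=1$, take one fan. For $k\ge2$ and $m=1$, take the configuration for $(k-1,2)$. In each fan, translate the steeper ray by $(\varepsilon,(s_1-1)\varepsilon)$. For small $\varepsilon$, this gives two one-ray fans and one new vertex, as required.

Let $k,m\ge2$. Take a normalized, $\rho$-spread *inner* configuration for $(k,m-1)$. It has $t=F_k(m-1)\geq2$ tips $(\xi_j,\upsilon_j)$, with $\xi_1<\dots<\xi_t$. Take an *outer* configuration for $(k-1,t)$, so spread that $(\xi_{j+1}-\xi_j)/d_j$ is strictly decreasing in $j$ for each of its fans.

Fix an outer fan, with tip $P$ and slopes $s_j$. In an auxiliary $(X,Y)$-plane, draw the inner configuration stretched vertically by $\sqrt\beta$, together with the half-lines
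$$
L_j(X)=\sqrt\beta\,\upsilon_j+(\beta+s_j)(X-\xi_j),\qquad X\ge\xi_j .
$$
For large $\beta$, three properties hold.

1. Every inner tip or vertex to the right of $\xi_j$ lies strictly below $L_j$. Indeed, its height is $O(\sqrt\beta)$, while $L_j$ has order $\beta$ there.
2. Adding $L_j$ to the $j$th inner fan keeps it $\rho$-spread. The new gap has order $\beta$, and the old gaps are $O(\sqrt\beta)$.
3. The crossings of $L_j$ and $L_{j+1}$ are $t-1$ new vertices.

To verify the third property, note that the crossings have abscissas
$$
X_j=\beta(\xi_{j+1}-\xi_j)/d_j+O(\sqrt\beta).
$$
Thus $X_1>\dots>X_{t-1}>1$. Since $L_{i+1}<L_i$ exactly to the left of $X_i$, all other half-lines are strictly higher at $X_j$. Moreover, $L_j(X_j)=O(\beta^2)$, while the inner rays have height at least $\sqrt\beta X_j^2$, which has order $\beta^{5/2}$.

Fix such a $\beta$, and move this picture to $P$ by the map $(X,Y)\mapsto P+\varepsilon(X,Y-\beta X)$. The image of $L_j$ has slope $s_j$. Replace it by the $j$th ray of the outer fan, translated to the same tip. In the auxiliary coordinates, this ray is $L_j(X)+O(\varepsilon)(X-\xi_j)^2$. So the three properties persist for small $\varepsilon$.

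Do this at every outer fan, and let $\varepsilon\to0$. The outer rays move by $O(\varepsilon)$. The tips and vertices inserted at $P$ tend to $P$, which is strictly below the other outer fans. The inner rays inserted at $P=(P_x,P_y)$ have height at least
$$
P_y+\sqrt\beta\,(x-P_x)^2/\varepsilon-\beta|x-P_x| ,
$$
which tends to $+\infty$ locally uniformly for $x\ne P_x$. So they hide no outer vertex and nothing inserted elsewhere. For small $\varepsilon$, we obtain a configuration of $tF_{k-1}(t)$ fans with $m$ rays each. Every outer fan of $t$ rays has contributed $t-1\ge t/2$ new vertices. This proves the claim.

Next, $mF_k(m)\le\mathrm{Ack}_{2k}(m)$. This is clear for $k=1$. If it holds for $k-1$, the recursion gives $F_k(m)\le\mathrm{Ack}_{2k-1}(m)$. The function $\mathrm{Ack}_{2k-1}$ at least doubles at each step, and $\mathrm{Ack}_{2k}(m-1)\ge2m$. Therefore
$$
mF_k(m)\le\mathrm{Ack}_{2k-1}(2m)\le\mathrm{Ack}_{2k}(m).
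$$
For large $n$, let $k=\lfloor(\alpha(n)-1)/2\rfloor$, so that $F_k(1)\le n$. Place $\lfloor n/F_k(1)\rfloor$ normalized copies of the configuration for $(k,1)$ far apart horizontally, and fill up with distant normalized single rays. The copies contain at least $n/2$ rays, so there are at least $(k-1)n/4$ vertices. ∎

Given a normalized configuration from Lemma IV.1, fix *test points* in $(0,1)$ just to the left and right of every vertex, and just to the right of every tip. At each test point, one ray is strictly lowest. A classifier that selects this ray near every test point has $\Omega(n\alpha(n))$ boundaries.

To cancel the sensitivity of a class without changing its score, we attach a few narrow auxiliary classes to it.

**Lemma IV.2 *(Auxiliary classes)*.** Let $J\ge3$ and $0<\eta<1$. There are a box $U\subset\mathbb R^{2J+2}$ and terms $h^1_\omega,\dots,h^J_\omega$, depending continuously on $\omega\in U$, with the following properties. Their Gaussian factors have fixed distinct means and deviations at most $\eta$. Moreover, if each of $\varphi,h^1_\omega,\dots,h^J_\omega$ is given the region where it is largest, then the map from $\omega$ to the $J+1$ imbalances is essential.

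*Proof.* Take distinct points $m_1=2$, $m_2=-2$, $m_3=0$, $m_4,\dots,m_J$. The vectors $e(\pm2)$ and $e(0)$ are positive multiples of $(\pm2,3)$ and $(0,-1)$, so they positively span the plane. Hence $\sum_k t_k^*e(m_k)=0$ for some $t_k^*>0$. Let $\omega=(\nu_1,\dots,\nu_J,t_1,t_2)$ range over a small box centered at $(0,\dots,0,t_1^*,t_2^*)$. Put $t_k=t_k^*$ for $k\ge3$, and
$$
h^k_\omega(z)=\varphi(m_k)\,h_{\nu_k}\Big(\frac{z-m_k}{\tau t_k}\Big).
$$

When $\tau t_k\le1/2$, we have $\varphi(m_k+\tau t_k\zeta)\ge c\exp(-\zeta^2/4)$ for a constant $c>0$. So the set $\{h_\omega^k>\varphi\}$ is uniformly bounded in the coordinate $\zeta=(z-m_k)/(\tau t_k)$. For small $\tau$, these sets are disjoint, and they are the regions of the $h_\omega^k$. As $\tau\to0$, the imbalance of $h_\omega^k$ tends to $B(\nu_k,1)$. The imbalance of $\varphi$, divided by $\tau$, tends to
$$
-\sum_k t_k\,\ell(\nu_k)\,e(m_k).
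$$
Both limits are uniform. The limit map vanishes at the center of the box. Its Jacobian there is block triangular, and it is invertible by Lemma II.3 and the independence of $e(2)$ and $e(-2)$. By Remark 2, any sufficiently small $\tau$ works. ∎

**Theorem IV.3 *(Superlinear complexity of Gaussian classes)*.** Under P2, there are problems with $M$ Gaussian classes and $n^*(0)=\Omega(M\alpha(M))$. Conversely, every such problem has $n^*(s)\le M2^{O(\alpha(M)^2)}$ for all $s$.

*Proof.* Let $\mathrm{DS}_q(M)$ be the maximum length of a sequence on $M$ symbols with no equal neighbors and no alternating subsequence $ijij\cdots$ of length $q+2$. It is known [9], [10] that
$$
\mathrm{DS}_2(M)=2M-1,\quad \mathrm{DS}_3(M)=\Theta(M\alpha(M)),\quad \mathrm{DS}_6(M)\le M2^{O(\alpha(M)^2)}. \tag{2}
$$
By Lemma II.2, two scores change order at most six times. So the sequence of decisions of $\mathfrak C_\lambda$ has length at most $\mathrm{DS}_6(M)$, which proves the upper bound.

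For the lower bound, let $n=\lfloor M/4\rfloor$. Take a normalized configuration of $n$ rays $(l_i,u_i)$ from Lemma IV.1, with its test points. After a small perturbation and relabeling, the leading coefficients satisfy $0<c_1<\dots<c_n$.

Add $Lx$ to every $u_i$, which does not change the lowest ray at any point. The minimizer $\mu_i$ of $u_i$ then satisfies
$$
\mu_i=-\frac{L}{2c_i}+O(1),\qquad u_i(\mu_i)=-\frac{L^2}{4c_i}+O(L).
$$
Fix $L$ so large that
$$
\mu_i+1<\mu_{i+1},\qquad \mu_n+1<0,\qquad u_i(\mu_i)<u_{i+1}(\mu_{i+1}). \tag{3}
$$
For large $T$, put $\sigma_i=(2c_iT)^{-1/2}$ and define the *main* scores
$$
g_i(x)=(x-\mu_i-1)(x-l_i)\exp(-Tu_i(x)).
$$
Each is a term with Gaussian factor $\mathcal N(x;\mu_i,\sigma_i)$, because its integral is a positive multiple of $\sigma_i^2+l_i-\mu_i$. With $H_i=g_i(\mu_i)/\varphi(0)>0$, we have
$$
g_i(\mu_i+\sigma_iz)/H_i\to\varphi(z)\qquad\text{as }T\to\infty. \tag{4}
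$$

Choose $\eta\in(0,1)$, independent of $T$, so small that
$$
\tilde u_i(x):=u_i(\mu_i)+\frac{c_i(x-\mu_i)^2}{2\eta^2}>\max_ju_j(x) \tag{5}
$$
for every $i$, whenever $x$ is a test point or $x=\mu_k$ with $k\ne i$. Choose $J_i\ge3$ with $\sum_i(J_i+1)=M$, and apply Lemma IV.2 to each $J_i$. Attach to class $i$ the $J_i$ auxiliary classes with scores
$$
H_i\,h^k_{\omega_i}\big((x-\mu_i)/\sigma_i\big),\qquad \omega_i\in U_i .
$$
By compactness, $|h^k_{\omega_i}(z)|\le C\exp(-z^2/(4\eta^2))$. So these scores are $O(\exp(-T\tilde u_i(x)))$, uniformly in $x$, $T$ and $\omega_i$.

Fix $i$, evaluate all $M$ scores at $x=\mu_i+\sigma_iz$, divide by $H_i$, and let $T\to\infty$. The following holds locally uniformly in $z$.

- By (4), class $i$ and its auxiliary classes converge to the family in Lemma IV.2.
- By (5), all other auxiliary scores tend to zero.
- The main scores with $j>i$ tend to zero, since $u_j\ge u_j(\mu_j)>u_i(\mu_i)$ by (3).
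- The main scores with $j<i$ are eventually negative, since $\mu_j+1<\mu_i<l_j$.

As $\varphi>0$, only the first group is selected in the limit. Thus the map from $(\omega_1,\dots,\omega_n)$ to the imbalances of all $M$ classes converges uniformly to a product of essential maps. By Remark 2, it has a zero for all large $T$. By Remark 1, the scores at this zero define an $M$-ary problem and its unique optimal classifier for $s=0$.

Finally, at a test point $x$, we have $g_i(x)>0$ exactly when $x>l_i$. For large $T$, the largest main score belongs to the lowest ray. By (5), it also exceeds every auxiliary score. The optimal classifier therefore has $\Omega(n\alpha(n))=\Omega(M\alpha(M))$ boundaries. ∎

By Lemma II.2 with $r=0$ and by (2), the ML classifier has at most $2M-2$ boundaries. So no constant multiple of this number suffices for the tradeoff. When only the means are manipulated, the upper and lower bounds match.

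**Theorem IV.4 *(Exact order for manipulation of the means)*.** Under P1, the maximum of $n^*(s)$ over all problems with $M$ Gaussian classes, all gains, and all $s$ is $\Theta(M\alpha(M))$.

*Proof.* By Lemma II.2 with $r=1$, two scores change order at most three times. The upper bound follows from (2).

For the lower bound, take a normalized configuration of rays $(l_i,u_i)$, $1\le i\le M-1$, from Lemma IV.1. Put $u_0=C(2-x^2)$, with $C$ so large that $u_0>u_i$ on $[0,1]$. Note that $u_i-u_0\ge x$ for $x\ge2$. Add a large common multiple of $(x-3)^2$ to all $M$ polynomials, so that each is strictly convex with minimizer $\mu_i>2$. Define
$$
g_0=\exp(-Tu_0),\qquad g_i=(x-l_i)\exp(-Tu_i)\quad(i\ge1).
$$
Up to a common positive factor, $g_i=p_i(f_i+a_i\partial_{\mu_i}f_i)$ for suitable priors $p_i$ and normal densities $f_i$. Here $a_0=0$, and $a_i=\sigma_i^2/(\mu_i-l_i)>0$ for $i\ge1$. An arbitrarily small increase of the leading coefficients of $u_1,\dots,u_{M-1}$ makes the $f_i$ distinct.

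For large $T$, the largest score at each test point belongs to the lowest ray. In particular, $\mathcal R_i$ has positive measure for $i\ge1$. For $x\ge2$, we have $g_i/g_0\le x\exp(-Tx)<1$. Thus $\mathcal R_i$ lies to the left of $\mu_i$, and $b_i=p_i\int_{\mathcal R_i}\partial_{\mu_i}f_i$ is negative for $i\ge1$.

Choose $w_0=1/(1+|b_0|)$, $w_i=1/|b_i|$ for $i\ge1$, and $\lambda_i=a_i/w_i$. Then $\lambda_0=0$ and $|v_0|<1$, while $\lambda_i>0$ and $v_i=-1$ for $i\ge1$. So (1) holds with $s=1$, and $n^*(1)=\Omega(M\alpha(M))$. ∎

**Remark 3 *(Scope of the lower bounds)*.** The lower bounds in Theorems III.2, IV.3 and IV.4 concern exact attainment of the curve. The constructions for large $K$ and $M$ use very unequal weights, and we do not bound from below the accuracy lost with fewer boundaries. The next two sections give problems where this loss is large. □

## V. An illustrative example

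In this section we show that a single boundary can change the tradeoff by almost the largest possible amount. Let $f_0=\mathcal N(x;-\Delta,1)$ and $f_1=\mathcal N(x;\Delta,1)$, with equal priors and parametrization P2. By Lemma III.1,
$$
\mathcal A_4(0)=\tfrac12,\qquad \mathcal A_5(0)=\mathcal A_\infty(0).
$$
By Lemma II.1, $\mathcal A_\infty(0)=\frac12+\frac12\|g_1-g_0\|_1$ for the optimal scores. All norms on quadratic polynomials are equivalent. Hence every quadratic $q$ satisfies $\int_{|z|>\Delta}|q|\varphi\le\delta\int|q|\varphi$, with $\delta=O(\Delta\exp(-\Delta^2/2))$ as $\Delta\to\infty$. Splitting the line at the origin gives, for large $\Delta$,
$$
\|g_1-g_0\|_1\ge(1-2\delta)\big(\|g_0\|_1+\|g_1\|_1\big)\ge1-2\delta .
$$
Thus $\mathcal A_5(0)\ge1-\delta$. With at most four boundaries, zero sensitivity forces the accuracy of a coin toss. With five, the accuracy tends to one as the classes separate.

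## VI. Dependency of the complexity on the distributions

We now drop the Gaussian assumption. Let $M=2$ and $p_0=p_1$, and let $G_n(s)=\mathcal A_n(s)-\frac12$ be the advantage over guessing.

**Theorem VI.1 *(Linear law for arbitrary distributions)*.**

(i) For every problem with $m$ parameters, all integers $k,n\ge1$ and all $s\geq0$,
$$
G_{kn}(s)\le k\,G_{n+2m+4}(s/k).
$$

(ii) For every integer $N\ge1$, there is a problem with one parameter, whose ML classifier has one boundary, such that for all $n\ge7$,
$$
\tfrac1{256}\min\{1,n/N\}\le G_n(0)\le\tfrac16\min\{1,n/N\}.
$$

*Proof.* (i) Let $\psi_0=(f_1-f_0)/2$ and $\psi_j=\partial\psi_0/\partial\theta_j$. The advantage and its gradient are the integrals of $\psi_0,\dots,\psi_m$ over $\mathcal R_1$.

Alon's theorem [13] states that, given $d$ finite nonatomic measures on an interval, one can make at most $(k-1)d$ cuts and group the pieces into $k$ shares, each carrying $1/k$ of every measure. Let $\mathcal R_1$ attain $G_{kn}(s)$, and put $\Psi=\sum_j|\psi_j|$. Apply the theorem to the $m+2$ densities $\Psi\mathbf 1_{\mathcal R_1}$ and $(\Psi+\psi_j)\mathbf 1_{\mathcal R_1}$. The cuts divide $\mathcal R_1$ into at most
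$$
kn/2+1+(k-1)(m+2)\le k(n/2+m+2)
$$
intervals. Some share contains at most $n/2+m+2$ of them. Use their union as the region of class 1. It has at most $n+2m+4$ boundaries, and exactly $1/k$ of the original advantage and gradient.

(ii) On $[-1,1]$, with nominal value $\theta=0$, let
$$
f_0=\frac{2-x}4,\qquad f_1=\frac{2+x}4+\theta\,(x+2\cos\pi Nx).
$$
The ML boundary is $x=0$. A region $\mathcal R_1\subset[-1,1]$ has advantage $\frac14\int_{\mathcal R_1}x\le\frac18$. Its sensitivity vanishes exactly when
$$
\int_{\mathcal R_1}(x+2\cos\pi Nx)\,dx=0. \tag{6}
$$
With $n$ boundaries, $|\int_{\mathcal R_1}\cos\pi Nx|\le n/(\pi N)$. So $G_n(0)\le n/(2\pi N)$, and the upper bound follows.

For the lower bound, take $\mathcal R_1=\{x\in[0,1]:\cos\pi Nx<t\}$. The integral in (6) equals $\frac12$ at $t=1$, and is at most $\frac12-\frac2\pi<0$ at $t=0$. So (6) holds for some $t\in(0,1)$. This region needs $N$ boundaries and has length at least $\frac12$, so $G_N(0)\ge\frac1{32}$. Part (i), applied to $n-6$ and $k=\lceil N/(n-6)\rceil\le8\max\{1,N/n\}$, gives $G_n(0)\ge1/(32k)$. ∎

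Thus the linear factor in (i) has the right order. Moreover, for general distributions, no function of the ML complexity and the number of parameters bounds the number of boundaries needed to obtain a fixed fraction of the optimal advantage.

## VII. Conclusion and future work

In this paper we determine how far the tradeoff curves of [1] can be improved by adding decision boundaries. In the worst case, improvement stops at exactly $4K-2$ boundaries for binary Gaussian mixtures, and only after a superlinear number of boundaries for $M$ Gaussian classes. For general distributions it can continue at a linear rate for arbitrarily long. Open problems include the exact order in Theorem IV.3, the order in Theorem IV.4 when all gains are equal, and the number of boundaries needed to approximate the $M$-ary curve to a given precision.
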